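# Stable and Exact Data Reconstruction at Near-Optimal Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reconstruction attack tries to compute the training set of a model from its weights. For a random feature model trained on $n$ points in $\mathbb R^d$, Tansley, Makhlouf, Massart and Cartis proved that exact minimizers of the reconstruction loss approximate the data, at a width of order at least $n^4d$. We prove a global error bound: the loss controls the squared distance to the training set, for every non-affine Lipschitz activation. This gives exact recovery, as well as stability under noisy weights and inexact optimization. The required width is $nd$ up to logarithms, an explicit conditioning factor and a ratio of coefficient sizes. No such bound holds below width $nd$. For ReLU we also prove exact recovery with no bound on the coefficients, at a width that is optimal up to logarithms in $n$, $d$ and the separation of the data. The results adapt to unions of subspaces and, for ReLU, to an unknown subspace.

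## 1 Introduction

Trained models are often shared while their training records are meant to stay private. To assess the risk, one needs to know at what width the weights determine the records. One also needs to know whether they still do so when the weights are rounded or the attacker optimizes inexactly.

The attacks studied here originate with Haim et al. [1], who express the trained parameters as a combination of model gradients at the training points and then fit the points. Loo et al. [2] proved recovery at infinite width. For random feature (RF) models of width $p$, Iurada et al. [3] proposed the threshold $p\approx nd$. Their theorems concern candidates that reproduce the whole span of the training features, which is more than the reconstruction loss enforces. They assume $n=O(d)$ and exclude missed samples only for $n=2$.

Tansley et al. [4, Theorem 3.1] analyze the loss itself, for bounded nonconstant activations with bounded derivative. Let $\alpha$ and $\hat\alpha$ be the true and fitted coefficients, and suppose that all $|\alpha_j|\ge c$. They show that an exact minimizer places a point within distance $\Delta$ of each sample of a $\Delta$-separated dataset once, up to logarithms,

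$$p\gtrsim C_*^2\,d\,\frac{(\|\alpha\|_1+\|\hat\alpha\|_1)^4}{c^4}.\tag{1.1}$$

Here $C_*$ is a non-explicit approximation constant, and the fraction is at least $n^4$.

For *real-analytic* activations, noiseless uniqueness follows from dimension counting, a principle that goes back to Sontag [5]. Amir et al. [6] obtain it at width $2n(d+1)+1$. Tansley and Cartis [7, Theorem 3.5] obtain it above width $n(d+2)$, even with feature learning under anchored weight decay. These counts give no error bound, and quantitative stability for such arguments is left open in [8]. The perturbation bounds in [7] concern deep networks, where the feature span is observed. For piecewise linear activations, no finite width gives uniqueness for all datasets [6]. Stable recovery is known in the related problem of sketching separated mixtures with Fourier features, with order $n^2d$ features [9].

The contributions of this paper are the following.

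- We prove a global error bound for every non-affine Lipschitz activation (Theorem 3.1). The fourth power of the $\ell_1$ norms in (1.1) becomes the square of the $\ell_2$ norms, so $n^4d$ becomes $nd$ for coefficients of comparable size. Approximate recovery becomes exact and stable recovery.
- For ReLU, we show that width $\widetilde O(nd\cdot\sqrt d/\Delta)$ makes every minimizer exact, however large or small the nonzero coefficients are (Theorem 3.2).
- We give lower bounds matching these two orders up to logarithms (Proposition 3.1).
- We reduce the width for structured data, including data in an unknown subspace.

Section 2 states the problem, Section 3 gives the guarantees, and Section 4 treats structured data. Complete proofs are in Appendix A.

## 2 The reconstruction problem for general data

Let $d\ge2$ and $\mathbb S=\sqrt d\,\mathcal S^{d-1}$. As in [4], the model is $x\mapsto\varphi(x)^\top\theta$, where

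$$\varphi(x)=p^{-1/2}\phi(Vx+b),\qquad V_{kl}\sim\mathcal N(0,1/d),\quad b_k\sim\mathcal N(0,1)\quad\text{independently.}$$

**Assumption 1.** The rows $x_1,\dots,x_n$ of $X$ are fixed, distinct points of $\mathbb S$.

**Assumption 2.** The activation $\phi$ is $L$-Lipschitz and not affine, and $|\phi(0)|\le L$.

Assumption 2 covers every activation allowed in [4], as well as ReLU.

Let $\Phi$ have rows $\varphi(x_j)^\top$. Gradient descent started at zero stays in the row space of $\Phi$, so the trained weights are

$$\theta=\sum_{j=1}^n\alpha_j\varphi(x_j)$$

for some $\alpha\in\mathbb R^n$. For the minimum-norm interpolator of labels $y$, one has $\alpha=(\Phi\Phi^\top)^{-1}y$. Our guarantees hold simultaneously for all $\alpha$. Thus $\alpha$ may depend on $(V,b)$, and early stopping and weight decay are covered too.

The attacker solves

$$\min_{\hat X\in\mathbb S^n,\ \hat\alpha\in\mathbb R^n}\ \mathcal L(\hat X,\hat\alpha),\qquad \mathcal L(\hat X,\hat\alpha):=\Big\|\theta-\sum_{i=1}^n\hat\alpha_i\varphi(\hat x_i)\Big\|_2^2,\tag{P}$$

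whose optimal value is zero. We measure the error by

$$\rho_2(X,\hat X)^2:=\min_{\pi}\frac1{nd}\sum_{j=1}^n\|x_j-\hat x_{\pi(j)}\|^2,$$

where $\pi$ ranges over permutations. This dominates the mean error reported in [3, 4].

Throughout, $\delta\in(0,1)$ and $\Lambda:=\ln(16ndp/\delta)$. The letter $C$ denotes absolute constants that may change between occurrences.

## 3 Non-asymptotic guarantees for random feature models

We first absorb the bias. Put $u(x)=(x/\sqrt d,1)/\sqrt2$ and $\sigma(t)=\phi(\sqrt2t)$. The vectors $u(x)$ have unit length, and

$$u(x)\cdot u(x')=1-\frac{\|x-x'\|^2}{4d}\in[0,1].\tag{3.1}$$

Write $u_j=u(x_j)$, $\hat u_i=u(\hat x_i)$ and $\sigma_u(w)=\sigma(w\cdot u)$, and define the residual

$$g=\sum_j\alpha_j\sigma_{u_j}-\sum_i\hat\alpha_i\sigma_{\hat u_i}.$$

The vectors $w_k=(\sqrt d\,V_k,b_k)$ are independent standard Gaussians in $\mathbb R^{d+1}$. For a function $f$, let $\|f\|^2=\mathbb Ef(w)^2$ with $w$ standard Gaussian, and let $\|f\|_{\rm emp}^2=\frac1p\sum_kf(w_k)^2$. Then $\mathcal L=\|g\|_{\rm emp}^2$, while $\|g\|^2$ is the loss at infinite width.

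Let $\mu_m$ be the coefficients of $\sigma$ in the orthonormal Hermite basis. Define

$$\tau_k=\sum_{m\ge k}\mu_m^2,\qquad \gamma_\ell=\lambda_{\min}\big[(u_i\cdot u_j)^\ell\big]_{i,j\le n},\qquad \lambda=\gamma_\ell^5\,\tau_{5\ell},\tag{3.2}$$

where $\ell\ge1$ is any fixed integer with $\gamma_\ell>0$. Such an $\ell$ exists because the matrix tends to the identity. A non-affine Lipschitz function is not a polynomial, so $\lambda>0$.

### 3.1 Stable recovery for Lipschitz activations

The first lemma concerns infinite width. It places no restriction on the candidate and does not require the loss to be small.

**Lemma 3.1.** *Let Assumptions 1 and 2 hold. For any $\alpha,\hat X,\hat\alpha$, there are a set $J\subseteq[n]$, a permutation $\pi$ and numbers $\xi_j\ge0$ with $\sum_j\xi_j^2\le\|g\|^2/\lambda$ such that the following holds. With $\beta_j=\min\{1,\xi_j^2/\alpha_j^2\}$, and $\beta_j=1$ if $\alpha_j=0$,*

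$$n-|J|\le C\sum_j\beta_j,$$

*and every $j\in J$ satisfies*

$$\|u_j-\hat u_{\pi(j)}\|^2\le C\beta_j,\qquad|\alpha_j-\hat\alpha_{\pi(j)}|\le C\xi_j.$$

*Proof sketch.* The Hermite expansion turns the claim into robust uniqueness of a tensor decomposition. The robust Kruskal theorem of [10] requires bounded decompositions and inverse-polynomial error, so we argue differently. We project away a random half of the candidates, as in the substitution method for tensor rank. On average, this preserves at least half of the total squared length of the true components. A theorem of Brace and Daykin [11] shows that a component with small error and no nearby candidate keeps at most $45\%$. Such components must therefore be few. ∎

The second lemma passes to finite width. Call *atoms* the functions

$$\sigma_{u(x)}\quad(x\in\mathbb S),\qquad\frac{\sigma_{u(x)}-\sigma_{u_j}}{\|u(x)-u_j\|}\quad(j\in[n],\ x\in\mathbb S\setminus\{x_j\}).$$

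Atoms of the second kind are analogous to the normalized dipoles of [9]. Let $\|f\|_{\mathcal A}$ be the infimum of the $\ell_1$ norm of the coefficients, over all representations of $f$ as a finite combination of atoms.

**Lemma 3.2.** *Let Assumptions 1 and 2 hold. With probability at least $1-\delta$, every finite combination $f$ of atoms satisfies*

$$\|f\|^2\le C\|f\|_{\rm emp}^2+C\,\frac{L^2d\Lambda^4}{p}\,\|f\|_{\mathcal A}^2.$$

*Proof sketch.* Only one direction of the comparison is needed, and a constant factor may be lost. This allows an error of order $d/p$ in place of the $\sqrt{d/p}$ given by uniform kernel approximation. It is an optimistic rate in the sense of [12], and we prove it with the sampling argument of [13], which rests on Maurey's method. A martingale argument reduces the infinitely many dipole lengths to polynomially many. ∎

Combining the two lemmas gives the main result.

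**Theorem 3.1.** *There is an absolute constant $C_0$ such that, under Assumptions 1 and 2, the following holds with probability at least $1-\delta$. For all $\alpha,\hat\alpha\in\mathbb R^n$, $\hat X\in\mathbb S^n$ and $c>0$ satisfying*

$$p\ \ge\ C_0\,\frac{L^2}{\lambda}\,\frac{(\|\alpha\|_2+\|\hat\alpha\|_2)^2}{c^2}\,d\,\Lambda^4,\tag{3.3}$$

*one has*

$$\rho_2(X,\hat X)^2\ \le\ \frac Cn\left(\frac{\mathcal L(\hat X,\hat\alpha)}{\lambda c^2}+\#\{j:|\alpha_j|<c\}\right).\tag{3.4}$$

*In particular, if all $|\alpha_j|\ge c$, then for every minimizer of (P) satisfying (3.3), $\hat X$ is a reordering of $X$.*

*Proof sketch.* By Lemma 3.1, $g$ consists of small terms from matched pairs and a few unmatched terms. When all $|\alpha_j|\ge c$, this bounds $\|g\|_{\mathcal A}$ by a multiple of $\|g\|$. The sampling error in Lemma 3.2 can then be absorbed into its left side, leaving no additive error. ∎

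Like (1.1), condition (3.3) involves $\hat\alpha$. The attacker can remove this dependence by preferring small coefficients.

**Corollary 3.1.** *On the event of Theorem 3.1, suppose that $c=\min_j|\alpha_j|>0$. Put $\kappa=\|\alpha\|_2/(c\sqrt n)$, and assume*

$$p\ge9C_0L^2\lambda^{-1}\kappa^2\,nd\,\Lambda^4.$$

1. *Every minimizer of (P) with least $\|\hat\alpha\|_2$ recovers $X$ exactly, up to order.*
2. *Suppose the attacker observes $\tilde\theta$ with $\|\tilde\theta-\theta\|_2\le\eta\|\alpha\|_2$, where $\eta>0$. At any point where*
$$\Big\|\tilde\theta-\sum_i\hat\alpha_i\varphi(\hat x_i)\Big\|_2^2+\eta^2\|\hat\alpha\|_2^2$$
*is at most twice its minimum, $\rho_2(X,\hat X)\le C\kappa\eta/\sqrt\lambda$.*

*Proof.* In the first case, $\|\hat\alpha\|_2\le\|\alpha\|_2$. In the second, comparison with $(X,\alpha)$ bounds the objective by $4\eta^2\|\alpha\|_2^2$. Hence $\|\hat\alpha\|_2\le2\|\alpha\|_2$ and $\mathcal L\le9\eta^2\|\alpha\|_2^2$. Theorem 3.1 applies in both cases. ∎

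**The size of $\lambda$.** Two cases are of particular interest.

- *Incoherent data.* Suppose $|x_i\cdot x_j|/d\le(2n)^{-1/\ell}$ for $i\ne j$. By the binomial and Schur product theorems, the matrix in (3.2) dominates $2^{-\ell}[(x_i\cdot x_j/d)^\ell]$. Gershgorin's theorem then gives $\gamma_\ell\ge2^{-\ell-1}$. For $n\le d^s$ independent uniform points, with $s$ a fixed integer, $\ell=2s+1$ works with probability tending to one as $d\to\infty$. Then $\lambda$ is bounded below in terms of $\phi$ and $s$ alone, and the width in Corollary 3.1 is $O(\kappa^2nd\Lambda^4)$.
- *Arbitrary separated data.* Suppose $\|x_i-x_j\|\ge\Delta$ for $i\ne j$. By (3.1), $\ell=\lceil4d\ln(2n)/\Delta^2\rceil$ gives $\gamma_\ell\ge1/2$, so $\lambda\ge\tau_{5\ell}/32$. For ReLU, $\tau_k\asymp k^{-3/2}$, so $1/\lambda=O(\ln^{3/2}(2n))$ when $\Delta\asymp\sqrt d$. Smoother activations have smaller Hermite tails and cost more.

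The gain over (1.1) does not depend on how $1/\lambda$ compares with $C_*$. The proof in [4] uses finite width only to obtain $\|g\|^2\le\varepsilon(\|\alpha\|_1+\|\hat\alpha\|_1)^2$ at a minimizer. Lemma 3.2 supplies this with $\varepsilon=CL^2d\Lambda^4/p$. Their conclusion therefore also holds, up to logarithms, at width $C_*L^2d(\|\alpha\|_1+\|\hat\alpha\|_1)^2/c^2$.

### 3.2 Exact recovery for ReLU without coefficient bounds

Let $\phi(t)=\max\{t,0\}$ and $0<\Delta\le2\sqrt d$. Call $(X,\alpha)$ *admissible* if $X\in\mathbb S^n$ is $\Delta$-separated and all $\alpha_j\ne0$.

**Lemma 3.3.** *If $(X,\alpha)$ is admissible and $(\hat X,\hat\alpha)\in\mathbb S^n\times\mathbb R^n$ is not a reordering of it, then*

$$\mathbb P[g(w)\ne0]\ge\frac{\Delta}{72\pi\sqrt d}.$$

*Proof sketch.* We restrict $g$ to a random planar ellipse, in the spirit of the random line restrictions of [14]. A kink due to an uncancelled sample can be hidden in a short arc only with the help of two further kinks. There are too few candidates to hide them all. ∎

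This probability does not depend on $n$ or on the coefficients. A uniform sampling bound then gives the following theorem.

**Theorem 3.2.** *For ReLU, suppose that*

$$p\ge C\,\frac{\sqrt d}{\Delta}\,nd\,\Lambda.$$

*With probability at least $1-\delta$, simultaneously for all admissible $(X,\alpha)$, every minimizer of (P) is a reordering of $(X,\alpha)$.*

### 3.3 Lower bounds on the width

**Proposition 3.1.**

1. *Let Assumptions 1 and 2 hold and let $p<nd$. Almost surely on the event $\operatorname{rank}\Phi=n$, for every $\alpha$ there are candidates tending to $(X,\alpha)$ along which $\mathcal L/\rho_2^2\to0$.*
2. *For ReLU, let $4\le n<d$, $\Delta\le\sqrt d$ and $p\le nd\sqrt d/(4\Delta\sqrt{2\ln(2n)})$. With probability at least $1/2$, two different $\Delta$-separated sets of $n$ points, with all coefficients equal to one, give the same $\theta$.*

Thus an error bound of the form (3.4) requires $p\ge nd$. In the stated range, Theorem 3.2 is optimal up to logarithms.

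## 4 Reconstruction of structured data

### 4.1 A known union of subspaces

Corollary 4.1 of [4] treats one known subspace. The next result allows many, without knowledge of which subspace contains which sample.

**Corollary 4.1.** *Suppose the samples and the candidates are confined to a fixed union of $N$ subspaces of dimension at most $r$. Then Theorem 3.1 and Corollary 3.1 hold with $d\Lambda^4$ replaced by $(r+\ln N)\Lambda^4$, after enlarging $C_0$.*

*Proof.* All vectors $u(x)$ and their differences lie in at most $N^2$ subspaces of dimension at most $2r+1$. The union of the corresponding unit spheres has $\epsilon$-nets of size at most $N^2(3/\epsilon)^{2r+1}$. Appendix A.2 therefore applies with $d_*=2r+1+2\ln N$. The rest of the proof is unchanged. ∎

For $r$-sparse samples with unknown supports, the factor $d$ becomes $r\ln(ed/r)$.

### 4.2 An unknown subspace

In [4], an unknown subspace is estimated from the change in the first-layer weights. These weights do not move in an RF model, but a rank constraint still lowers the required width.

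**Corollary 4.2.** *If $X$ and $\hat X$ are restricted to have rank at most $r$, then Theorem 3.2 holds with $nd$ replaced by $r(n+d)$.*

*Proof.* Write each matrix as the product of an $n\times r$ and an $r\times d$ matrix. Appendix A.4 then applies with $M=2r(n+d)+2n$ parameters. ∎

**Conclusion.** For well-conditioned data and comparable coefficients, the weights of an RF model determine the training set stably at width $nd$, up to logarithms. Three limitations remain. The results concern minimizers and near-minimizers, and do not show how to find them efficiently. We do not claim that the dependence on $\kappa$ and $\lambda$ is optimal. Finally, if only noiseless uniqueness is wanted and the activation is analytic, the counts of [6, 7] give a smaller width.

## References

[1] N. Haim, G. Vardi, G. Yehudai, O. Shamir, M. Irani. Reconstructing training data from trained neural networks. NeurIPS, 2022.

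[2] N. Loo, R. Hasani, M. Lechner, A. Amini, D. Rus. Understanding reconstruction attacks with the neural tangent kernel and dataset distillation. ICLR, 2024.

[3] L. Iurada, S. Bombari, T. Tommasi, M. Mondelli. A law of data reconstruction for random features (and beyond). arXiv:2509.22214.

[4] E. Tansley, R. Makhlouf, E. Massart, C. Cartis. Efficient techniques for data reconstruction, with finite-width recovery guarantees. arXiv:2605.06519.

[5] E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. J. Nonlinear Sci. 12, 2002.

[6] T. Amir, S. J. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.

[7] E. Tansley, C. Cartis. The role of weight decay in training data reconstruction from feature-learning networks. arXiv:2612.09583.

[8] G. S. Alberti, D. Poletti, S. Sanna, M. Santacesaria. Analytic inverse problems with finitely many random measurements. arXiv:2608.14324.

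[9] R. Gribonval, G. Blanchard, N. Keriven, Y. Traonmilin. Statistical learning guarantees for compressive clustering and compressive mixture modeling. arXiv:2004.08085.

[10] A. Bhaskara, M. Charikar, A. Vijayaraghavan. Uniqueness of tensor decompositions with applications to polynomial identifiability. COLT, 2014.

[11] A. Brace, D. E. Daykin. A finite set covering theorem. Bull. Austral. Math. Soc. 5, 1971.

[12] N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.

[13] R. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. Ann. Statist. 26, 1998.

[14] S. Chen, A. Klivans, R. Meka. Efficiently learning any one hidden layer ReLU network from queries. arXiv:2111.04727.

[15] R. Jones, R. Kaufman, J. Rosenblatt, M. Wierdl. Oscillation in ergodic theory. Ergodic Theory Dynam. Systems 18, 1998.

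[16] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. J. ACM 36, 1989.

[17] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning 18, 1995.

## Appendix A: Proofs of the recovery guarantees

Besides standard concentration and maximal inequalities, we use three published results.

**Theorem A.1 (Brace–Daykin [11]).** *Let $\mathcal F$ be a family of subsets of $[n]$ whose union is $[n]$. If no three members, repetitions allowed, have union $[n]$, then $|\mathcal F|\le\frac5{16}2^n$.*

**Theorem A.2 (double sampling [16]).** *Suppose a semialgebraic family of sets has at most $\Pi$ distinct traces on any $2p$ points, and $p\ge8/q$. The probability that some member of measure at least $q$ contains none of $p$ independent samples is at most $2\Pi\,2^{-qp/2}$.*

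**Theorem A.3 (a consequence of Warren's bound, see [17]).** *Any $m$ real polynomials of degree at most $k\ge1$ in $M$ variables realize at most $(8ekm)^M$ sign patterns in $\{-,0,+\}^m$.*

### A.1 Proof of Lemma 3.1

Tensors carry the Frobenius norm. Write $\gamma=\gamma_\ell\le1$.

**Step 1: reduction to a tensor.** Let $T_m=\sum_j\alpha_ju_j^{\otimes m}-\sum_i\hat\alpha_i\hat u_i^{\otimes m}$. The identity $\mathbb E[\sigma_u\sigma_v]=\sum_m\mu_m^2(u\cdot v)^m$ for unit vectors gives $\|g\|^2=\sum_m\mu_m^2\|T_m\|^2$. Hence some $m\ge5\ell$ has $\|T_m\|^2\le\|g\|^2/\tau_{5\ell}$. Fix this $m$.

Let $A$ be the pseudoinverse of the matrix with columns $u_j^{\otimes\ell}$. Then $Au_j^{\otimes\ell}=e_j\in\mathbb R^n$ and $\|A\|_{\rm op}=\gamma^{-1/2}$. Put

$$z_i=A\hat u_i^{\otimes\ell},\qquad s_j=u_j^{\otimes(m-4\ell)},\qquad\hat s_i=\hat u_i^{\otimes(m-4\ell)}.$$

The slices of $(A^{\otimes4}\otimes I)T_m$ along its first mode are

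$$E_j=\alpha_j\,e_j^{\otimes3}\otimes s_j-\sum_i\hat\alpha_i(e_j\cdot z_i)\,z_i^{\otimes3}\otimes\hat s_i.$$

Set $\xi_j=\|E_j\|/\sqrt\gamma$. Then $\sum_j\xi_j^2\le\gamma^{-5}\|T_m\|^2\le\|g\|^2/\lambda$.

**Step 2: projecting away candidates.** For $S\subseteq[n]$, let $Q_S$ be the orthogonal projector of $\mathbb R^n$ onto $\{z_i:i\in S\}^\perp$. Put $q_j(S)=\|Q_Se_j\|^2\in[0,1]$, and let $\bar q_j$ be its average over all $S$. Since $\sum_jq_j(S)=\operatorname{tr}Q_S\ge n-|S|$,

$$\sum_j\bar q_j\ge n/2.\tag{A.1}$$

If $S_1\cup S_2\cup S_3=[n]$, the projector $Q_{S_1}\otimes Q_{S_2}\otimes Q_{S_3}\otimes I$ annihilates every candidate term in $E_j$. Therefore

$$q_j(S_1)\,q_j(S_2)\,q_j(S_3)\le\beta_j.\tag{A.2}$$

Apply this to $(S,S^c,\emptyset)$ and use $a+a'\le1+aa'$ for $a,a'\in[0,1]$. Averaging gives

$$\bar q_j\le(1+\beta_j)/2\quad\text{for all }j.\tag{A.3}$$

**Step 3: counting unmatched samples.** Call $j$ *accurate* if $\beta_j\le10^{-6}$. At most $10^6\sum_j\beta_j$ indices are not accurate. Put $\mathcal F_j=\{S:q_j(S)\ge1/5\}$. For accurate $j$, (A.2) shows that no three members of $\mathcal F_j$ cover $[n]$.

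Let $J$ consist of the accurate $j$ for which three members of $\mathcal F_j$, repetitions allowed, have union $[n]\setminus\{i\}$ for some $i$. Choose one such $i$ and call it $\pi(j)$.

Suppose $j$ is accurate and $j\notin J$. We claim that $|\mathcal F_j|\le\frac5{16}2^n$. If the union of $\mathcal F_j$ is $[n]$, this is Theorem A.1. Otherwise all members lie in some $[n]\setminus\{i\}$. Since $j\notin J$, no two are complementary within that set, so $|\mathcal F_j|\le2^{n-2}$. This proves the claim, and hence

$$\bar q_j\le\frac5{16}+\frac{11}{16}\cdot\frac15=\frac12-\frac1{20}.$$

By (A.1) and (A.3), there are at most $10\sum_j\beta_j$ such indices. Thus $n-|J|\le C\sum_j\beta_j$.

**Step 4: accuracy of the matches.** Let $j\in J$ and $i=\pi(j)$, and let $S_1,S_2,S_3$ be the corresponding sets. The vectors $f_t=Q_{S_t}e_j/q_j(S_t)$ satisfy $f_t\cdot e_j=1$ and $\|f_t\|\le\sqrt5$. They are orthogonal to $z_{i'}$ for $i'\in S_t$. Contracting $E_j$ with $f_1\otimes f_2\otimes f_3$ therefore removes every candidate except $i$:

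$$\|\alpha_js_j-\hat\alpha_i\zeta\hat s_i\|\le12\sqrt\gamma\,\xi_j,\qquad\zeta:=(e_j\cdot z_i)\prod_{t=1}^3(f_t\cdot z_i).\tag{A.4}$$

The unit vectors $s_j$ and $\hat s_i$ have nonnegative inner product by (3.1). Hence

$$\|s_j-\hat s_i\|\le\sqrt2\operatorname{dist}(s_j,\mathbb R\hat s_i)\le17\sqrt{\gamma\beta_j}.$$

The quantity $\|u_j^{\otimes k}-\hat u_i^{\otimes k}\|^2=2-2(u_j\cdot\hat u_i)^k$ is nondecreasing in $k$, and $m-4\ell\ge\ell\ge1$. It follows that

$$\|u_j-\hat u_i\|\le17\sqrt{\beta_j},\qquad\|e_j-z_i\|\le17\sqrt{\beta_j}.$$

The second bound is below $1/2$, so $i$ determines $j$. Thus $\pi$ is injective on $J$ and extends to a permutation.

Each factor of $\zeta$ is within $39\sqrt{\beta_j}$ of one, so $|\zeta-1|\le200\sqrt{\beta_j}\le1/2$. Also, (A.4) gives

$$|\alpha_j-\hat\alpha_i\zeta|\le12\xi_j+|\alpha_j|\,\|s_j-\hat s_i\|\le29\xi_j.$$

Consequently $|\hat\alpha_i-\alpha_j|\le2(29\xi_j+|\zeta-1||\alpha_j|)\le C\xi_j$. ∎

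### A.2 Proof of Lemma 3.2

Dividing $\sigma$ by $\sqrt2L$, we may assume that it is 1-Lipschitz with $|\sigma(0)|\le1$. Write

$$D_h(t,s)=\frac{\sigma(t+hs)-\sigma(t)}h,\qquad\text{so that }|D_h(t,s)|\le|s|.$$

We first discretize $h$. Comparison with a dyadic martingale, used below, is a standard device for oscillation inequalities [15].

**Lemma A.1.** *For $0<\epsilon\le1/2$, the interval $(0,2]$ has a partition into at most $C\epsilon^{-6}$ intervals $I$. Each has an associated set $\Omega_I\subseteq\mathbb R$ of standard Gaussian measure at most $C\epsilon$ such that*

$$|D_h(t,s)-D_{h'}(t,s)|\le4\epsilon(1+|s|)\qquad(h,h'\in I,\ t\notin\Omega_I,\ |s|\le1/\epsilon).$$

*Proof.* Include $\{|t|>1/\epsilon\}$ in every $\Omega_I$. Only values of $\sigma$ on $[-T,T]$, where $T=\lceil3/\epsilon\rceil$, now matter. We make $\sigma$ constant on each side of this interval.

For $m\ge0$, let $\sigma_m$ be the piecewise linear interpolant of $\sigma$ on $2^{-m}\mathbb Z$, and let $\sigma_\infty=\sigma$. Then $|\sigma-\sigma_m|\le2^{-m}$, and $\sigma_m'$ is the dyadic conditional expectation of $\sigma'$. Thus $a_m=\|\sigma_m'\|^2_{L^2(\mathbb R)}$ increases to $a_\infty\le2T$, and

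$$\|\sigma_{m'}'-\sigma_m'\|_{L^2(\mathbb R)}^2=a_{m'}-a_m\qquad(m\le m'\le\infty).$$

Group the integers $m\ge0$ by the value of $\lfloor a_m/\epsilon^3\rfloor$. This gives at most $C\epsilon^{-4}$ blocks of consecutive integers. Assign $h$ to the block containing the $m$ with $2^{-m}\le\epsilon h<2^{1-m}$. Fix a block with minimum $m_1$ and supremum $m_2\le\infty$. Its values of $h$ form an interval below $2^{1-m_1}/\epsilon$.

Split the part with $h>\epsilon^22^{-m_1}$ into at most $C\epsilon^{-2}$ intervals of endpoint ratio at most $1+\epsilon$. For $h\le h'$ in one of them,

$$|D_h-D_{h'}|\le2|s|(1-h/h')\le2\epsilon|s|.$$

The remaining values of $h$ form one interval $I$. Add to $\Omega_I$ the points within $\epsilon2^{-m_1}$ of $2^{-m_1}\mathbb Z$, which have Gaussian measure at most $C\epsilon$. Add also the points where the uncentered Hardy–Littlewood maximal function of $\sigma_{m_2}'-\sigma_{m_1}'$ exceeds $\epsilon$. By the $L^2$ maximal inequality, these have measure at most $C\epsilon^3/\epsilon^2$.

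Now take $h\in I$, $t\notin\Omega_I$ and $|s|\le1/\epsilon$. Replacing $\sigma$ by $\sigma_{m_2}$ changes $D_h$ by at most $2\cdot2^{-m_2}/h\le2\epsilon$. Replacing $\sigma_{m_2}$ by $\sigma_{m_1}$ changes it by at most $\epsilon|s|$. The result equals $s\sigma_{m_1}'(t)$, because $h|s|\le\epsilon2^{-m_1}$. This value does not depend on $h$, which proves the lemma. ∎

Let $\mathcal V$ be the set of vectors $u(x)$ and $(u(x)-u_j)/\|u(x)-u_j\|$ that occur in the atoms. Suppose that, for every $\epsilon\le1$, it has an $\epsilon$-net of at most $(3/\epsilon)^{d_*}$ unit vectors, where $d_*\ge1$. We prove Lemma 3.2 with $d_*$ in place of $d$. One can always take $d_*=d+1$.

**Step 1: a finite bounded family.** Put $\epsilon=e^{-2\Lambda}$ and $B=2\sqrt\Lambda$. Fix such a net $\mathcal V_0$ and the partition of Lemma A.1. With probability at least $1-\delta/2$, all of the following hold:

- (a) $\|w_k\|\le e^{\Lambda/2}$ for every $k$.
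- (b) $\sum_k(|w_k\cdot v|-B)_+^2\le Cd_*\Lambda$ for every $v\in\mathcal V_0$.
- (c) For every $j$ and $I$, at most $C\Lambda$ indices $k$ have $w_k\cdot u_j\in\Omega_I$.

By Markov's inequality for $\sum_k\|w_k\|^2$, (a) fails with probability at most $\delta/8$. The square root of the sum in (b) is a 1-Lipschitz function of a standard Gaussian vector, with mean at most $(pe^{-B^2/2})^{1/2}\le1$. Gaussian concentration and a union bound give (b). Each count in (c) is binomial with mean at most $Cp\epsilon\le C$, so it exceeds $t$ with probability at most $e^{C-t}$. There are at most $e^{C\Lambda}$ pairs $(j,I)$, which gives (c).

Choose a point $h_I$ in each $I$, and consider the functions

$$\sigma(w\cdot v),\qquad D_{h_I}(w\cdot u_j,w\cdot v)\qquad(v\in\mathcal V_0).\tag{A.5}$$

Let $\mathcal B$ consist of these functions clipped to $[-1-B,1+B]$, their negatives, and zero. Then $H:=\ln|\mathcal B|\le Cd_*\Lambda$.

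Every atom has the form $\sigma(w\cdot v)$ or $D_h(w\cdot u_j,w\cdot v)$, with $v\in\mathcal V$ and $h\in(0,2]$. We move it into $\mathcal B$ in three stages.

1. Replacing $v$ by a net point costs at most $1/p$ in both norms, using (a) for the empirical norm.
2. Replacing $h$ by $h_I$ costs at most $4\epsilon(1+|w\cdot v|)$ where Lemma A.1 applies, and at most $2|w\cdot v|$ elsewhere. The exceptional set has probability at most $C\epsilon$. By Cauchy–Schwarz, the population cost is at most $C\epsilon^{1/4}\le C/\sqrt p$. By (a) and (c), at most $C\Lambda$ sample points are exceptional, and each has $|w_k\cdot v|^2\le Cd_*\Lambda$ by (b). The empirical cost is thus at most $C\Lambda\sqrt{d_*/p}$.
3. The functions (A.5) are bounded by $1+|w\cdot v|$, so clipping changes them by at most $(|w\cdot v|-B)_+$. This costs at most $1/p$ in the population norm and, by (b), at most $C\sqrt{d_*\Lambda/p}$ in the empirical norm.

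Hence every $f$ with $\|f\|_{\mathcal A}<1$ has an $f_0\in\operatorname{conv}\mathcal B$ with

$$\|f-f_0\|+\|f-f_0\|_{\rm emp}\le C\Lambda\sqrt{d_*/p}.\tag{A.6}$$

**Step 2: the convex hull.** We show that, with probability at least $1-\delta/2$,

$$\|f_0\|^2\le48\|f_0\|_{\rm emp}^2+C(1+B)^2H\Lambda^2/p\qquad\text{for all }f_0\in\operatorname{conv}\mathcal B.\tag{A.7}$$

Divide $\mathcal B$ by $1+B$, so that its members are bounded by one. Let $P$ and $P_p$ be the Gaussian and empirical measures. Let $t$ range over the levels $2^{-i}$ with $0\le i\le\lceil\log_2p\rceil$. Put $N_t=\lceil32t^{-2}\ln(2p)\rceil$, and let $\mathcal B_t$ be the set of averages of $N_t$ members of $\mathcal B$.

For a fixed set $U$, the multiplicative Chernoff bound gives $P(U)\le2P_p(U)+2a/p$ with probability at least $1-e^{-a}$. Since $\ln|\mathcal B_t|\le N_tH$, a union bound gives, with probability at least $1-\delta/2$,

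$$P(|f_1|>3t/4)\le2P_p(|f_1|>3t/4)+\frac{CH\Lambda}{t^2p}\qquad\text{for all }t\text{ and }f_1\in\mathcal B_t.$$

Given $f_0$, let $f_1$ be the average of $N_t$ independent members of $\mathcal B$ with mean $f_0$. By Hoeffding's inequality, at each $w$ we have $|f_1(w)-f_0(w)|>t/4$ with probability at most $1/p$. Averaging the last display over $f_1$ yields

$$P(|f_0|>t)\le2P_p(|f_0|>t/2)+\frac{CH\Lambda}{t^2p}.$$

Multiply by $4t^2$ and sum over the at most $C\Lambda$ levels. The pointwise inequalities

$$f_0^2\le p^{-2}+4\sum_tt^2\mathbf 1\{|f_0|>t\},\qquad\sum_tt^2\mathbf 1\{|f_0|>t/2\}\le6f_0^2$$

then give (A.7).

Finally, $(1+B)^2H\Lambda^2\le Cd_*\Lambda^4$. The lemma follows from (A.6), (A.7) and homogeneity. ∎

### A.3 Proof of Theorem 3.1

Work on the event of Lemma 3.2, which does not depend on $\alpha,\hat\alpha,\hat X$ or $c$. Put

$$R=\|\alpha\|_2+\|\hat\alpha\|_2,\qquad n_c=\#\{j:|\alpha_j|<c\},\qquad K=n_c+\frac{\|g\|^2}{\lambda c^2}.$$

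If $n_c\ge n/2$, then (3.4) follows from $\rho_2^2\le4$. We may therefore assume $n_c<n/2$, which gives $nc^2\le2R^2$.

In Lemma 3.1 we have $\sum_j\beta_j\le K$ and $\sum_j\xi_j^2\le c^2K$. Bounding each unmatched distance by the diameter of the sphere gives

$$n\rho_2(X,\hat X)^2\le CK.\tag{A.8}$$

For $j\in J$ and $i=\pi(j)$, write

$$\alpha_j\sigma_{u_j}-\hat\alpha_i\sigma_{\hat u_i}=(\alpha_j-\hat\alpha_i)\sigma_{\hat u_i}-\alpha_j(\sigma_{\hat u_i}-\sigma_{u_j}).$$

The atomic norm of this function is at most $|\alpha_j-\hat\alpha_i|+|\alpha_j|\|\hat u_i-u_j\|\le C\xi_j$. By Cauchy–Schwarz, the unmatched terms have total atomic norm at most $R\sqrt{n-|J|}$. Thus

$$\|g\|_{\mathcal A}^2\le Cn\sum_j\xi_j^2+CR^2K\le CR^2K.$$

Lemma 3.2 now gives

$$K\le n_c+\frac{C\mathcal L}{\lambda c^2}+\frac{CL^2d\Lambda^4R^2}{p\lambda c^2}\,K.$$

For $C_0$ large enough, (3.3) makes the last term at most $K/2$. Hence $K\le2n_c+C\mathcal L/(\lambda c^2)$, and (A.8) completes the proof. ∎

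### A.4 Proofs for ReLU

*Proof of Lemma 3.3.* Let $\nu=\sum_j\alpha_j\delta_{u_j}-\sum_i\hat\alpha_i\delta_{\hat u_i}$, which is nonzero by hypothesis. Let $m$ be the number of training points in its support. Each of the other $n-m$ training points must coincide with a candidate. The support therefore has at most $m$ further points. In particular, $m\ge1$ and $|\operatorname{supp}\nu|\le2m$. If the support is a single point, then $\mathbb P[g\ne0]=1/2$. We assume from now on that it has at least two points.

Take independent standard Gaussians $a,a'\in\mathbb R^{d+1}$, and set $G(t)=g(a\cos t+a'\sin t)$ on $\mathbb R/2\pi\mathbb Z$. Each support point $u$ gives two antipodal *knots*, the zeros of $(a\cos t+a'\sin t)\cdot u$. Distinct support points are not parallel, so almost surely all knots are distinct and $G'$ jumps at each of them.

The knots cut the circle into between $4$ and $4m$ arcs, each shorter than $\pi$. On each arc, $G$ is a linear combination of $\cos t$ and $\sin t$. Call an arc *null* if $G$ vanishes identically on it.

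Two null arcs cannot be adjacent, because $G'$ jumps between them. Nor can they be separated by exactly one arc. On that arc, $G$ would have two zeros less than $\pi$ apart, so it would be null too. Thus at most one in any three consecutive arcs is null, and there are at most $4m/3$ null arcs.

The knots of the $m$ training points alone cut the circle into $2m$ *gaps*. At least $2m/3$ gaps contain no null arc, and $G\ne0$ almost everywhere on these.

We next bound the number of short gaps. Put $\varrho=\Delta/(2\sqrt d)\le1$. By (3.1), the angle $\vartheta$ between two training vectors satisfies $\sin\vartheta\ge\varrho$. Their images under $u\mapsto(a\cdot u,a'\cdot u)$ are distributed as $Y$ and $Y'=Y\cos\vartheta+Z\sin\vartheta$, where $Y,Z$ are independent standard Gaussians in $\mathbb R^2$.

Take components parallel and perpendicular to $Y$. For $s\le1$, knots of the two points lie within distance $s$ only if

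$$|Z_\perp|\sin\vartheta\le|Y'_\parallel|\tan s.$$

Here $Z_\perp$ is standard normal and independent of $Y'_\parallel$, and $\mathbb E|Y'_\parallel|\le\mathbb E\|Y'\|=\sqrt{\pi/2}$. The event therefore has probability at most $\tan s/\varrho\le2s/\varrho$.

Each pair of training points bounds at most two gaps of length at most $s$. The expected number of such gaps is thus at most $2m^2s/\varrho$, which equals $m/3$ for $s=\varrho/(6m)$. Since $a\cos t+a'\sin t$ is standard Gaussian for every $t$,

$$2\pi\,\mathbb P[g\ne0]=\mathbb E\,|\{t:G(t)\ne0\}|\ge s\Big(\frac{2m}3-\frac m3\Big)=\frac\varrho{18}.\qquad∎$$

*Proof of Theorem 3.2.* Suppose that $(X,\alpha,\hat X,\hat\alpha)$ is described by $M$ real parameters. Assume the coefficients are among these parameters and the matrix entries are polynomials of degree at most two in them. In the general case, take $M=2n(d+1)$.

Fix $2p$ points $w$. The $4np$ preactivations are polynomials of degree at most two in the parameters. Once their signs are fixed, the $2p$ values $g(w)$ are polynomials of degree at most three. By two applications of Theorem A.3, the sets $\{g\ne0\}$ have at most $(Cnp)^{2M}$ traces on these points.

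Apply Theorem A.2 with $q=\Delta/(72\pi\sqrt d)$. If $p\ge CM\Lambda/q$, then with probability at least $1-\delta$, every such set of measure at least $q$ contains some $w_k$. By Lemma 3.3, every candidate that is not a reordering of $(X,\alpha)$ then has positive loss. ∎

### A.5 Proof of Proposition 3.1

*Part 1.* A Lipschitz function is differentiable almost everywhere. So, almost surely, $\phi$ is differentiable at all $np$ training preactivations. The map $(\hat X,\hat\alpha)\mapsto\sum_i\hat\alpha_i\varphi(\hat x_i)$ is then differentiable at $(X,\alpha)$.

Its domain has dimension $n(d-1)+n=nd>p$, so its derivative has a nonzero kernel vector. Since $\Phi^\top$ is injective, this vector has a nonzero component in the $X$ variables. Along a smooth curve tangent to it, $\rho_2^2\asymp t^2$ while $\mathcal L=o(t^2)$.

*Part 2.* Take $x_j=\sqrt{d-\Delta^2}\,e_d+\Delta e_j$ for $j\le n$. These points have pairwise distance $\sqrt2\Delta$. The preactivations of one neuron are $Z_0+(\Delta/\sqrt d)Z_j$. Here $Z_1,\dots,Z_n$ are independent standard normals, and $Z_0$ is an independent centered normal of variance at least one.

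Call the neuron *mixed* if these preactivations do not all have the same sign. This has probability at most

$$\frac\Delta{\sqrt d}\,\mathbb E\max_{1\le j\le n}|Z_j|\le\frac\Delta{\sqrt d}\sqrt{2\ln(2n)}.$$

By Markov's inequality, with probability at least $1/2$ there are fewer than $nd/2$ mixed neurons.

Fix all coefficients to one, and let $X'$ range over a small neighborhood of $X$ in $\mathbb S^n$. Almost surely no preactivation vanishes at $X$. We can therefore choose the neighborhood so that all signs stay fixed, every $X'$ is $\Delta$-separated, and no two distinct $X'$ are reorderings of each other.

The coordinates of $\theta$ at neurons that are not mixed depend only on $\sum_jx_j'$. Hence $\theta$ factors through a continuous map into a Euclidean space of dimension less than

$$nd/2+d\le3nd/4<n(d-1).$$

By invariance of domain, this map is not injective. ∎
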